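# Asymptotically Sharp Drift Limits for Adaptive Control of Inlet-Dominated 2×2 Hyperbolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive backstepping is proposed for freeway traffic because traffic parameters change, but its guarantees usually assume that they are constant. This paper determines how fast they can change before every controller fails. We consider linear 2×2 hyperbolic systems on $[0,L]$ with known speeds and exact full-state measurement. Four in-domain coefficients and a reflection coefficient drift within known bounds. Drift is measured by total variation per unit time, with an $L^1$ norm in space. We assume an explicit condition on the bounds which places the worst instability at the inlet. It always holds for the coupling structure of the linearized Aw–Rascle–Zhang (ARZ) model.

As $L\to\infty$, the largest drift rate tolerated by a deterministic causal controller that is told the current parameters is asymptotic to
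$$K_*\,\frac{\gamma}{\kappa D}\,e^{-\gamma D},\qquad K_*\ln K_*=K_*+1,\qquad K_*=3.5911\ldots$$
Here $D$ is the travel time from the actuator to the inlet, and $\gamma,\kappa$ are explicit in the bounds. Sampled backstepping with one tuned integrator attains this limit as the sampling period tends to zero. Without the integrator, $K_*$ drops to $e$. When the parameters are unknown, an adaptive version attains the same limit if each equation has at most one nonzero coefficient bound, as in the traffic model, and at least half of it otherwise.

## 1 Introduction

Driver behavior on a congested freeway is uncertain and changes through the day. Lv, Wang, Zhang and Yu [1] address the uncertainty by adaptive boundary control of the linearized ARZ model and of general 2×2 hyperbolic systems. They use a neural operator (NO) to recompute the gains fast enough for rapidly changing traffic. Their stability theorem, however, concerns parameters that are constant in time. This leaves open how much change an adaptive controller can follow, and whether a different design or a learned policy could follow more. We answer both questions for long domains whose worst instability is at the inlet.

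### 1.1 PDE backstepping with uncertain parameters

Backstepping for 2×2 systems goes back to Vazquez, Krstic and Coron [2] and was applied to the ARZ model by Yu and Krstic [3]. Adaptive designs for constant parameters are developed by Anfinsen and Aamo [4]. NO implementations appear in [1,5,6].

For time-varying coefficients, Coron, Hu, Olive and Shang [7] obtain finite-time stabilization when the coefficients are known in advance. Zhang, Espitia, Auriol and Yu [8], building on earlier work of Auriol and Espitia, give sufficient conditions for gain scheduling with measured, slowly varying coefficients. These works do not identify the largest admissible drift.

### 1.2 Advances in the limits of feedback and online identification

Exact limits of adaptation are known for some scalar discrete-time systems. Examples are the constant $3/2+\sqrt2$ of Xie and Guo [9] and the recent minimax result of Ho [10]. We know of no earlier drift limit with an exact constant for a boundary-controlled PDE.

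Our identifier is a continuous-time version of Sellke's functional Steiner point [11], applied at each point of the domain. Ho, Le, Doyle and Yue [12] introduced convex body chasing into adaptive control. Yu, Gupta and Wierman [13] used the functional Steiner point for finite-dimensional time-varying systems. We also use the predictor view of hyperbolic boundary control [14]. Integrators have been added to backstepping before, for disturbance rejection [15].

***Contributions.*** Under Assumptions 1 and 2 below, and as $L\to\infty$:

- We find the optimal worst-case growth rate over all deterministic causal controllers. At $R$ times the critical drift, the best possible amplification per travel time tends to $R$. The impossibility part covers nonlinear and learned policies, and it needs only one drifting coefficient.
- We show that backstepping with one tuned integrator is asymptotically optimal. Ordinary frozen-kernel backstepping tolerates only $e/K_*\approx76\%$ of the optimal drift.
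- We show that ignorance of the present parameters costs at most a factor of two. It costs nothing asymptotically for the traffic structure, or for the standard form with zero diagonal couplings. No excitation is needed, and sufficiently small gain errors are tolerated.

***Organization of paper.*** Section 2 gives the model, the controller and the main theorem. Section 3 studies the plant with frozen parameters. Section 4 proves stabilization and Section 5 proves impossibility. Section 6 treats the traffic model and general bounds, and Section 7 concludes.

***Notation.*** The constant $C$ is independent of $L$, of the sampling period and of the parameter path. The constant $C_L$ may depend on $L$ and on the design constants, but not on the path. Terms $o(1)$ tend to zero as $L\to\infty$, uniformly in the path, the time and the sampling period. Convolutions are over $[0,\infty)$. Solutions are understood along characteristics, with bounded initial data and locally bounded inputs.

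## 2 Nominal Adaptive Control Design

### 2.1 ARZ PDE traffic model

In scaled Riemann coordinates, the ARZ model linearized at a congested equilibrium is [1,3]
$$u_t+\lambda u_x=0,\quad m_t-\mu m_x=c\,u,\quad u(0,t)=r_0m(0,t),\quad m(L,t)=U(t).\tag{1}$$
Here $\lambda$ is the vehicle speed, $\mu$ is the speed of upstream waves, and $U$ is the speed-limit input. The coefficient $c$ depends on the drivers' relaxation time. The controller in [1] estimates it as an unknown bounded function of $x$. We allow it to depend on $t$ as well.

### 2.2 Coupled 2×2 hyperbolic PDEs with drifting parameters

Consider the general plant of [1], with known $\lambda,\mu>0$:
$$u_t+\lambda u_x=c_1u+c_2m,\quad m_t-\mu m_x=c_3u+c_4m,\quad u(0,t)=rm(0,t),\quad m(L,t)=U(t).$$

**Assumption 1.** The Borel functions $c_i(x,t)$ and $r(t)$ satisfy $|c_i|\le\bar c_i$ and $|r|\le\bar r$. The bounds $\bar c_i\ge0$ and $\bar r>0$ are known and independent of $L$.

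Replace $u$ by $u/\bar r$ and $r$ by $r/\bar r$, and set
$$a_1=\frac{c_1}{\lambda},\qquad a_2=\frac{c_2}{\lambda\bar r},\qquad a_3=\frac{\bar rc_3}{\mu},\qquad a_4=\frac{c_4}{\mu}.$$
Let $\bar a_i$ be the corresponding bounds. With $z=(u,m)$, $y=m(0,\cdot)$ and $|r|\le1$, the plant becomes
$$\begin{aligned}\lambda^{-1}u_t+u_x&=a_1u+a_2m+F_1,& u(0,t)&=ry+F_0,\\ \mu^{-1}m_t-m_x&=a_3u+a_4m+F_2,& m(L,t)&=U.\end{aligned}\tag{2}$$
The sources $F_i$ are zero in the plant and are included for the proofs. Write $\theta=(a_1,\dots,a_4,r)$ and
$$h=\frac1\lambda+\frac1\mu,\quad D=\frac L\mu,\quad \gamma=\frac{\bar a_1+\bar a_2+\bar a_3+\bar a_4}{h},\quad \kappa=\frac{\bar a_3-\bar a_2}{h},\quad \nu=\frac\gamma\mu-\bar a_2-\bar a_4 .$$

**Assumption 2** (inlet dominance)**.** We have $\bar a_3>\bar a_2$, and for some fixed $k\ge1$,
$$a:=\max\{\bar a_1+k\bar a_2,\ \bar a_3/k+\bar a_4\}<\nu .$$

The plant with $a_i=\bar a_i$ and $r=1$ has a mode growing like $e^{\gamma t}$. The influence on this mode of a source at $x$ decays like $e^{-\nu x}$. Assumption 2 says that this decay beats the spatial growth rate $a$ of bounded signals. It holds for (1) with any positive bounds, by taking $k$ large. For arbitrary $\bar c_i$ with $\bar c_3>0$, it holds for all large $\bar r$, by taking $k=\bar r$. The bounds $(1,1,2,1)$ and $\bar r=5$ from the simulations of [1] satisfy it for unit speeds, with $k=5$, $a=3$ and $\nu=4.9$.

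The variation of a parameter path is
$$V_\theta(t)=\operatorname{Var}r+\int_0^L\big(\operatorname{Var}a_1+k\operatorname{Var}a_2+\operatorname{Var}a_3+k\operatorname{Var}a_4\big)\,dx,\tag{3}$$
where $\operatorname{Var}$ is total variation in time over $[0,t]$. The *drift rate* is $\limsup_{t\to\infty}V_\theta(t)/t$. Thus jumps and fast transients are allowed, and the parameters may travel over their whole range.

An *informed controller* is any rule that assigns an input $U$ to $(z(\cdot,0),\theta)$ so that $U$ on $(0,t)$ depends on $\theta$ only through its restriction to $[0,t)$. It is *adaptive* if it uses only the past of the measured state. Define
$$\Lambda_{\rm inf}(L,\sigma)=\inf_{\text{informed}}\ \sup_{z(\cdot,0),\ \text{drift rate}\le\sigma}\ \limsup_{t\to\infty}\frac{\ln\|z(\cdot,t)\|_2}{t},$$
and define $\Lambda_{\rm ad}\ge\Lambda_{\rm inf}$ by the infimum over adaptive controllers. The critical rates $\sigma_{\rm inf}(L)$ and $\sigma_{\rm ad}(L)$ are the suprema of the $\sigma$ for which these exponents are negative.

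Put $d=1$ if $\bar a_1\bar a_2=\bar a_3\bar a_4=0$, and $d=2$ otherwise.

### 2.3 Identifier and control law

Fix $x$ and one of the two PDEs in (2). Write it as $\mathsf y(t)=\pi_0(t)\cdot\mathsf x(t)$, where $\mathsf y$ is its left side, $\mathsf x=(u,m/k)$, and $\pi_0$ is $(a_1,ka_2)$ or $(a_3,ka_4)$. Delete entries whose bound is zero. Then $\pi_0$ lies in a box $P$ of dimension $d'\le d$. The boundary condition is a relation of the same kind with $d'=1$. Both $\mathsf x$ and $\mathsf y$ are determined by the measured state history.

Call $\pi:[0,t]\to P$ *consistent* if $\pi\cdot\mathsf x=\mathsf y$ a.e. With variation taken in the $\ell^1$ norm, set
$$W_t(p)=\min_{\pi\text{ consistent}}\big\{\operatorname{Var}_{[0,t]}\pi-p\cdot\pi(t)\big\},\qquad \hat\pi(t)=-2^{-d'}\!\int_{[-1,1]^{d'}}\nabla W_t(p)\,dp.\tag{4}$$
These estimates together form $\hat\theta(t)$.

**Lemma 1** [Properties of the identifier]**.** *The estimate $\hat\theta$ is causal and obeys the known bounds. The measured trajectory solves the plant with $\hat\theta$ in place of $\theta$, and $V_{\hat\theta}(t)\le d\,V_\theta(t)+C(1+L)$.*

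The proof is in Appendix A.

Next freeze $\theta$ in time. For a state $z$, let $(T_\theta z)(x)$ be the inlet value $y(x/\mu)$ of the solution started from $z$. It is independent of $U$ for $x<L$. Along solutions, $(T_\theta z(t))(x)=y(t+x/\mu)$, so $T_\theta$ maps the plant to a pure transport equation.

To find its form, integrate
$$(\lambda^{-1}|u|+2\mu^{-1}|m|)_t+(|u|-2|m|)_x\le C(|u|+|m|)$$
over the triangle below the characteristic from $(x,0)$ to $(0,x/\mu)$. Gronwall's inequality gives
$$\int_0^{x/\mu}\big(|y(s)|+|u(x-\mu s,s)|\big)ds\le C_L\|z(\cdot,0)\|_{L^1(0,x)}.\tag{5}$$
This bound also holds for time-varying $\theta$. Integrating the $m$-equation along that characteristic and using (5), we get the backstepping transformation
$$(T_\theta z)(x)=e^{\int_0^xa_4}m(x)-\int_0^x\mathcal K_\theta(x,\xi)\cdot z(\xi)\,d\xi,\qquad|\mathcal K_\theta|\le C_L .$$
For a gain $\omega\ge0$, the nominal control law is
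$$e^{\int_0^La_4}\,U=\int_0^L\mathcal K_\theta(L,\xi)\cdot z\,d\xi-\omega\Big(\zeta+\frac1\mu\int_0^LT_\theta z\,dx\Big),\qquad\dot\zeta=y.\tag{6}$$
The choice $\omega=0$ is ordinary backstepping. The gains are bounded, so the frozen closed loop is well posed by successive approximation. The bracket in (6) equals $\zeta(t+D)$. Hence (6) says exactly that
$$y(t)=\dot\zeta(t)=-\omega\zeta(t)\qquad(t>D).\tag{7}$$

We update the gains at times $t_n=n\Delta$, with $0<\Delta\le1$.

> **Controller.** At time $t_n$, take $\theta_n=\hat\theta(t_n)$, or $\theta_n=\theta(t_n)$ in the informed case. Let the *forecast* $z^n$ be the solution for $t\ge t_n$ of (2), (6) with frozen parameter $\theta_n$, started from the measured $(z(\cdot,t_n),\zeta(t_n))$. Apply its input $U^n$ to the plant on $[t_n,t_{n+1})$.

The input on each interval is fixed at its start, so the adaptive loop has a unique global solution. Define
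$$K_\omega=\min\Big\{1+\frac\gamma\omega,\ e^{1+\omega/(\gamma+\omega)}\Big\},\qquad \sigma_\omega=\frac{K_\omega\gamma}{\kappa D}e^{-\gamma D}.$$
Thus $K_0=e$. The maximum of $K_\omega$ is $K_*$, attained at $\omega_*=\gamma/(K_*-1)\approx0.386\gamma$. Write $\sigma_*=\sigma_{\omega_*}$.

**Theorem 1** [Limit of adaptation]**.** *Under Assumptions 1 and 2, for every $R>0$,*
$$\lim_{L\to\infty}D\,\Lambda_{\rm inf}(L,R\sigma_*)=\ln R,\qquad \limsup_{L\to\infty}D\,\Lambda_{\rm ad}(L,R\sigma_*)\le\ln(dR).$$
*Consequently,*
$$\sigma_{\rm inf}=(1+o(1))\,\sigma_*,\qquad (1/d-o(1))\,\sigma_*\le\sigma_{\rm ad}\le(1+o(1))\,\sigma_*.$$
*The controller above, with $\omega=\omega_*$, attains these bounds on the exponents up to an error that vanishes as $\Delta\to0$ and $L\to\infty$.*

Theorem 1 follows from Theorems 2 and 3 below.

## 3 Properties of the Frozen Plant

In this section $\theta$ is independent of time. For $\eta\ge1$ put
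$$\gamma'=h^{-1}(\bar a_1+\eta\bar a_2+\bar a_3/\eta+\bar a_4),\qquad \nu'=\gamma'/\mu-\eta\bar a_2-\bar a_4.\tag{8}$$
By Assumption 2, we can fix $\eta>1$ so close to $1$ that $0<\gamma'<\gamma$ and $\nu_0:=\min(\nu,\nu')>a$. Fix $b>0$ such that
$$b<\gamma',\qquad a+bh\le\nu_0,\qquad 3bh<\gamma/\mu,\qquad b\le\omega\ \text{ if }\omega>0.\tag{9}$$
For a field $z$ with inlet trace $y$, write
$$|z|_k=\max(|u|,|m|/k),\qquad [z](t)=\max\Big\{|y(t)|,\ \operatorname*{ess\,sup}_xe^{-\nu_0x}|z(x,t)|_k\Big\}.$$
We say that sources have *size $\delta$ and profile $\varphi$* if there are $q_0\ge0$ and $q(x)\ge0$ with
$$|F_0|\le q_0\varphi(t),\qquad |F_1|+|F_2|\le q(x)e^{\nu_0x}\varphi(t),\qquad q_0+\int_0^Lq\le\delta .$$

### 3.1 Propagation from the inlet

**Lemma 2.** *Prescribe a locally bounded $y$ on $\mathbb R$ instead of $U$. Suppose that $\ln\varphi$ is $b$-Lipschitz, $|y|\le\delta'\varphi$, and the sources have size $\delta$ and profile $\varphi$. Then (2) has a unique locally bounded solution on $[0,L]\times\mathbb R$, and $[z](t)\le(\delta'+\delta)\varphi(t)$. The solution at time $t$ depends only on data at times later than $t-L/\lambda$.*

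**Proof.** Let $G_1,G_2$ be the right sides of the two PDEs. Then
$$u(x,t)=u(0,t-\tfrac x\lambda)+\int_0^xG_1(\xi,t-\tfrac{x-\xi}\lambda)d\xi,\qquad m(x,t)=y(t+\tfrac x\mu)-\int_0^xG_2(\xi,t+\tfrac{x-\xi}\mu)d\xi .$$
This is a Volterra system in $x$, solved by successive approximation. The quantity $n(x)=\operatorname{ess\,sup}_t|z(x,t)|_k/\varphi(t)$ satisfies
$$n(x)\le e^{bhx}(\delta'+q_0)+\int_0^xe^{bh(x-\xi)}\big(a\,n(\xi)+q(\xi)e^{\nu_0\xi}\big)d\xi .$$
Gronwall's inequality and $a+bh\le\nu_0$ give the bound. ∎

### 3.2 Response at the inlet

Take zero initial data, $U=0$, $r=0$ and $F_1=F_2=0$. Then $y=H_\theta*F_0$. Comparing successive approximations term by term gives $|H_\theta|\le\bar H$, where $\bar H$ is the kernel for the constant coefficients $\bar a_i$ on the half-line.

Set $f(s)=e^{-\gamma s}\bar H(s)$. Substitution into the Laplace transform of (2) shows that $\hat f(p)$ is the root, vanishing at infinity, of
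$$hp\hat f=(1-\hat f)(\bar a_3-\bar a_2\hat f).\tag{10}$$
Expanding this root gives
$$f(s)=\frac{\bar a_3}{h}e^{-(\bar a_2+\bar a_3)s/h}\sum_{n\ge0}\frac{(\bar a_2\bar a_3)^n(s/h)^{2n}}{n!\,(n+1)!}\le\frac{\bar a_3}{h}e^{-(\sqrt{\bar a_3}-\sqrt{\bar a_2})^2s/h}.$$
Thus $f$ is positive, and it decays exponentially together with its derivative. At $p=0$ the smaller root of (10) is $1$, so $\int f=1$. Equation (10) also gives
$$\bar\psi(s):=\sum_{n\ge1}f^{*n}(s)=\frac1h\Big(\bar a_3-\bar a_2\int_0^sf\Big)\longrightarrow\kappa\qquad(s\to\infty).\tag{11}$$

The next lemma, in the spirit of the Katznelson–Tzafriri theorem [16], lets us treat all admissible plants at once.

**Lemma 3.** *For real $g$ with $|g|\le f$, let $\psi_g=\sum_{n\ge1}g^{*n}$. Then $|\psi_g|\le\bar\psi$, and for every fixed $\ell$,*
$$\sup_g\ \sup_{|s'|\le\ell}|\psi_g(s+s')-\psi_g(s)|\to0\qquad(s\to\infty).$$

**Proof.** The first claim is immediate. For the second, we first show that for some $c>0$ independent of $g$,
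$$|1-\hat g(p)|\ge c\min(1,|p|)\qquad(\operatorname{Re}p\ge0).\tag{12}$$
We have $\operatorname{Re}(1-\hat g(p))\ge\int f(s)(1-|\operatorname{Re}e^{-ps}|)ds$. This is at least $1-\hat f(\operatorname{Re}p)$, and also at least $\frac12\int f(s)\sin^2(s\operatorname{Im}p)\,ds$. So it is bounded below outside any neighborhood of $0$.

Near $0$, write $1-\hat g(p)=d_g+p\,m_g+O(|p|^2)$, where $d_g=\int(f-g)\ge0$ and $m_g=\int sg$. Since $0\le f-g\le2f$, Cauchy–Schwarz gives $|m_g-m_f|\le C\sqrt{d_g}$. If $d_g$ is small, then $|d_g+pm_g|\ge|p|m_f/2$ because $\operatorname{Re}p\ge0$. Otherwise $d_g$ dominates for small $p$. This proves (12).

Now $\psi_g-g$ has transform $\hat g^2/(1-\hat g)$. Invert on $\operatorname{Re}p=\epsilon$ and let $\epsilon\downarrow0$, using (12) and Plancherel's theorem. The increment of $\psi_g-g$ between $s$ and $s+s'$ equals
$$\frac1{2\pi}\int e^{i\xi s}\,\frac{e^{i\xi s'}-1}{1-\hat g(i\xi)}\,\hat g(i\xi)^2\,d\xi .$$
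The range $|\xi|\le\epsilon$ contributes $O(\epsilon)$. On its complement, the factor multiplying $e^{i\xi s}$ has derivative at most $C_\epsilon(|\hat g|^2+|\hat g||\hat g'|)$. This is bounded in $L^1$ uniformly in $g$, again by Plancherel. Integration by parts bounds that range by $C_\epsilon/s$. Finally, $|g|\le f\to0$. ∎

**Lemma 4.** *Let $y$ be the trace of (2) with zero initial data, $U=0$, and sources of size $\delta$ and profile $e^{bs}$. Put $\hat F_i=\int_0^\infty e^{-\gamma s}F_i\,ds$. Then $|y(s)|\le C\delta e^{\gamma s}$. For each $S\in[D,D+1]$ there is a number $A$ such that*
$$|A|\le(\kappa+o(1))\Big(|\hat F_0|+\int_0^Le^{-\nu_0x}(|\hat F_1|+|\hat F_2|)dx\Big),\tag{13}$$
$$|y(s)-Ae^{\gamma s}|\le o(1)\,\delta\,e^{\gamma S}e^{-b(S-s)}\qquad(s\le S),\tag{14}$$
*where $y=0$ for $s<0$.*

**Proof.** Let $y_0$ be the trace with the same sources but $r=0$. Then $y=y_0+rH_\theta*y$.

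The solution for $r=0$ is dominated by the nonnegative solution $(\bar u,\bar m)$ with coefficients $\bar a_i$ and sources $\bar F_0=q_0e^{bs}$ and $\bar F_1=\bar F_2=q(x)e^{\nu_0x+bs}$. These sources are nondecreasing in time, so its trace $\bar y_0$ is nondecreasing too. With $E=e^{-\gamma's-\nu'x}$, the definitions (8) give
$$\partial_s\big(E(\eta\bar u/\lambda+\bar m/\mu)\big)+\partial_x\big(E(\eta\bar u-\bar m)\big)=E(\eta\bar F_1+\bar F_2).$$
Integration yields $\int_0^\infty e^{-\gamma's}\bar y_0\,ds\le C\delta$. By monotonicity,
$$|y_0(s)|\le C\delta e^{\gamma's}.\tag{15}$$
The same identity shows that the Laplace transforms $\hat u,\hat m$ at $\gamma$ of the solution for $r=0$ converge. Their differential equations and the definitions of $\gamma$ and $\nu$ give
$$\big(e^{-\nu x}(|\hat u|-|\hat m|)\big)'\le e^{-\nu x}(|\hat F_1|+|\hat F_2|).$$
Since $\hat u(0)=\hat F_0$ and $\hat m(L)=0$, the number $\hat y_0=\hat m(0)$ is bounded in modulus by the large bracket in (13).

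Let $g=re^{-\gamma s}H_\theta$ and $A=\psi_g(S)\hat y_0$. Then (13) follows from (11). Moreover,
$$e^{-\gamma s}y(s)=e^{-\gamma s}y_0(s)+\int_0^s\psi_g(s-s')e^{-\gamma s'}y_0(s')\,ds'.$$
By (15) this is $O(\delta)$ for all $s$. By Lemma 3 and (15), it equals $A+o(1)\delta$ on $[S-\ell,S]$ for each fixed $\ell$. For $s<S-\ell$, the left side of (14) is at most $C\delta e^{-(\gamma-b)\ell}e^{\gamma S}e^{-b(S-s)}$. As $\ell$ is arbitrary, (14) follows. ∎

## 4 Stabilization under Parameter Drift

Let $X(t)=\|z(\cdot,t)\|_\infty+|\zeta(t)|$, with $\zeta$ omitted if $\omega=0$.

**Theorem 2** [Stabilization by backstepping with integral action]**.** *Let Assumptions 1 and 2 hold. Fix $\omega\ge0$, $R>0$ and $\varepsilon\in(0,1)$. There are $\Delta_0>0$ and $L_0$ such that the following hold for $\Delta\le\Delta_0$ and $L\ge L_0$.*

*(i) For every parameter path, the informed controller gives*
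$$X(t)\le C_LX(0)\exp\Big\{\frac1D\Big[(1+\varepsilon)\frac{V_\theta(t)}{R\sigma_\omega}-(1-\ln R-\varepsilon)t\Big]\Big\}.\tag{16}$$

*(ii) The adaptive controller gives (16) with $dV_\theta$ in place of $V_\theta$.*

*(iii) There is $\epsilon_0>0$, depending on $L$ and the design constants, with the following property. If the applied input differs from $U^n$ by at most $\epsilon_0X(t_n)$ on each sampling interval, then (i) and (ii) hold with $2\varepsilon$ in place of $\varepsilon$.*

At drift rate $R\sigma_\omega$, (16) gives the exponent $(\ln R+2\varepsilon)/D$. Applying (ii) with $dR$ in place of $R$ gives the adaptive bound in Theorem 1. Part (iii) covers any surrogate for the gains in (6), such as an NO, whose $L^1$ error is uniformly small enough.

**Proof.** Consider first the informed controller, for a path of locally finite variation.

**A. Forecasts and their increments.** For a field $z$, define
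$$Z(x,t)=\int_0^\infty e^{-\gamma s}z(x,t+s)ds,\qquad M[z](t)=[Z](t),\qquad N[z](t)=\operatorname*{ess\,sup}_{s\ge0}e^{-bs}[z](t+s).$$
Both $M$ and $N$ are seminorms, and $M\le CN$. Write $M_n=M[z^n](t_n)$ and $N_n=N[z^n](t_n)$. In parts A and B we use the shifted time $s=t-t_n$.

By (7) and Lemma 2, $N_n\le C_LX(t_n)$. By (7) and (9), the trace of the forecast satisfies $|y^n(s)|\le N_ne^{2bD-bs}$ for $s\ge0$. Use Lemma 2 for $s\ge L/\lambda$ and the definition of $N_n$ for smaller $s$. This gives
$$[z^n](s)\le N_n\varphi(s),\qquad\varphi(s)=\min\{e^{bs},e^{2bhL-bs}\}.\tag{17}$$
For $0\le s\le\Delta$, the actual solution has the same initial state and input as $z^n$. The field $e^{-\nu_0x}z$ solves a system whose coefficients are bounded independently of $L$. Hence
$$[z](s)\le CN_n\qquad(0\le s\le\Delta).\tag{18}$$
If $\omega>0$, then $\zeta(t_n)=-\int_0^\infty y^n$. Thus $X(t)\le C_LN_n$ on $[t_n,t_{n+1}]$.

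Define the increment $w_n$ to be $0$ for $s<0$, $z-z^n$ for $0\le s\le\Delta$, and $z^{n+1}-z^n$ for $s>\Delta$. Then
$$z^n=z^0+\sum_{j<n}w_j\qquad(t\ge t_n).\tag{19}$$
The field $w_n$ solves (2) with the frozen parameter $\theta_{n+1}$ and the sources
$$F=(\theta_{n+1}-\theta_n)z^n\,\mathbf 1_{s>0}+(\theta(t)-\theta_{n+1})z\,\mathbf 1_{0<s<\Delta},$$
where $\theta z=(ry,\ a_1u+a_2m,\ a_3u+a_4m)$.

Put $\delta_n=V_\theta(t_{n+1})-V_\theta(t_n)$. By (17) and (18), these sources have size $C\delta_nN_n$ and profile $\varphi$. The Laplace transform of the first term is $(\theta_{n+1}-\theta_n)Z^n(\cdot,t_n)$. Hence the large bracket in (13) is at most $\delta_n(M_n+C\Delta N_n)$.

**B. Shape of one increment.** Let $v$ be the inlet trace of $w_n$, and let $S=D+\Delta$. The input of $w_n$ vanishes for $s<\Delta$, so Lemma 4 describes $v$ for $s\le S$. After time $S$ both forecasts obey (7), so
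$$v(s)=-\omega e^{-\omega(s-S)}\int_0^Sv\qquad(s>S).$$
Combining this with (14), we obtain for all real $s$
$$|v(s)-Ae^{\gamma S}\chi(s-S)|\le o(1)\,e^{\gamma D}\delta_nN_n\,e^{-b|s-S|},\tag{20}$$
where
$$|A|\le(\kappa+o(1))\delta_n(M_n+C\Delta N_n),\qquad \chi(s)=\begin{cases}e^{\gamma s},&s<0,\\-(\omega/\gamma)e^{-\omega s},&s>0.\end{cases}$$
With $\alpha=\omega/(\gamma+\omega)$, direct integration gives
$$\gamma\int_0^\infty e^{-\gamma s'}\chi(s+s')ds'=\begin{cases}e^{\gamma s}(-\gamma s-\alpha),&s\le0,\\-\alpha e^{-\omega s},&s\ge0.\end{cases}\tag{21}$$
The largest modulus of (21) is $\max\{\alpha,e^{-1-\alpha}\}=1/K_\omega$. The gain $\omega_*$ makes the positive and negative peaks equal.

Split $w_n=w'+w''$, where $w'$ is the source-free solution of Lemma 2 with trace $Ae^{\gamma S}\chi(s-S)$. Lemma 2 gives $[w'](s)\le C|A|e^{\gamma S}e^{-b|s-S|}$. The map $z\mapsto Z$ commutes with the frozen equations. So Lemma 2 with a constant profile, together with (21), gives
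$$M[w']\le\frac{|A|e^{\gamma S}}{\gamma K_\omega}\quad\text{at all times}.$$
For $w''$, the choice (9) gives $\varphi(s)\le Ce^{3bhL}e^{-b|s-S|}=o(1)e^{\gamma D}e^{-b|s-S|}$. Thus (20) and Lemma 2 yield
$$[w''](s)\le o(1)\,e^{\gamma D}\delta_nN_ne^{-b|s-S|}.$$

Set $G=\kappa e^{\gamma D}/(\gamma K_\omega)=1/(\sigma_\omega D)$. Using $M_n\le CN_n$, we have found a positive number $\epsilon_1=C\Delta+o(1)$ such that
$$M[w_n](t)\le G\delta_n(M_n+\epsilon_1N_n),\qquad N[w_n](t)\le CG\delta_n(M_n+\epsilon_1N_n)e^{-b|t-t_n-D|}.$$
Take $\epsilon_1\le1$ and let $Q_n=M_n+\epsilon_1N_n$. By (17), (19) and $M\le CN$,
$$Q_n\le C_LX(0)e^{-bt_n}+G\sum_{j<n}\delta_jQ_j\Psi(t_n-t_j-D),\qquad \Psi(s)=\min\{1+C\epsilon_1,\,Ce^{-b|s|}\}.\tag{22}$$

**C. Global estimate.** Put $\Sigma(t)=\sum_{t_j<t}\delta_j$, $\beta=(1-\ln R-\varepsilon)/D$, and
$$B_n=\exp\Big\{\frac GR\big(\Sigma(t_n-D/2)+\varepsilon\Sigma(t_n)\big)-\beta t_n\Big\}.$$
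We claim that, for small $\Delta$ and large $L$,
$$G\sum_{j<n}\delta_jB_j\Psi(t_n-t_j-D)\le e^{-\varepsilon/2}B_n.\tag{23}$$
Let $I$ be the set of $j$ with $|t_n-t_j-D|\le\sqrt D$, and let $\Sigma_I=\sum_{j\in I}\delta_j$. For large $D$ and $j\in I$, the interval $[t_j-D/2,\,t_n-D/2)$ contains every $t_i$ with $i\in I$. Therefore
$$B_j/B_n\le\exp(-G\Sigma_I/R+\beta D+o(1)).$$
Since $xe^{-x/R}\le R/e$, the indices in $I$ contribute at most $(1+C\epsilon_1)e^{-\varepsilon+o(1)}B_n$.

For $j\notin I$, we have $\Psi(t_n-t_j-D)e^{\beta(t_n-t_j)}\le Ce^{-b\sqrt D/2}$. Comparison with an integral gives
$$G\sum_{j<n}\delta_j\,e^{-(\varepsilon G/R)(\Sigma(t_n)-\Sigma(t_j))}\le R/\varepsilon .$$
So these indices contribute $o(1)B_n$, and (23) follows.

For large $L$ we have $e^{-bt_n}\le B_n$. Induction in (22) now gives $Q_n\le C_LX(0)B_n/(1-e^{-\varepsilon/2})$. Since $\Sigma(t_n)=V_\theta(t_n)$ and $X(t)\le C_LN_n$ on $[t_n,t_{n+1}]$, this proves (i).

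**D. Unknown parameters and gain errors.** By Lemma 1, an adaptive closed-loop trajectory is also an informed closed-loop trajectory for the path $\hat\theta$. Applying (i) to that path gives (ii).

For (iii), fix the path, which is $\hat\theta$ in the adaptive case. The error-free loop is then linear in $(z,\zeta)$, and (16) applies from any sampling time. Let $E_n$ be the exponential in (16) at $t_n$. An input error on the $j$th interval changes the next sampled state by at most $C_L\epsilon_0X(t_j)$. Also $E_j/E_{j+1}\le e^{|\beta|\Delta}$. Variation of constants gives
$$X(t_n)/E_n\le C_LX(0)+C_L\epsilon_0\sum_{j<n}X(t_j)/E_j .$$
The discrete Gronwall inequality adds a factor $(1+C_L\epsilon_0)^n$. This is at most $e^{\varepsilon t_n/D}$ for small $\epsilon_0$. ∎

## 5 Impossibility beyond the Critical Drift

**Theorem 3** [Lower bound for all causal controllers]**.** *Let Assumptions 1 and 2 hold, and fix $R,\varepsilon>0$. For all large $L$ and every informed controller, there is a path of drift rate at most $R\sigma_*$, smooth in time, whose solution from $z(\cdot,0)\equiv(1,1)$ satisfies*
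$$\limsup_{t\to\infty}e^{-\beta t}\|z(\cdot,t)\|_2=\infty,\qquad\beta=(\ln R-\varepsilon)/D .$$
*The path can be chosen so that only $r$ varies in time, or so that $r\equiv1$ and only $a_3$ varies.*

*Suppose also that the controller makes $y$ vanish from $D$ time units after the last parameter change. Then the conclusion holds with $\sigma_0=(e/K_*)\sigma_*$ in place of $\sigma_*$, for a piecewise constant $r$.*

The last part applies to ordinary backstepping with kernels recomputed instantly from the true parameters.

**Proof.**

**A. Two families of plants.** Fix $\epsilon_2\in(0,1)$ and an integer $n_0\ge2$ such that
$$(1-\epsilon_2)e^\varepsilon>1,\qquad(1-\epsilon_2)\Big(1+\frac1{2n_0-2}\Big)<1.\tag{24}$$
Put $J=(1-\epsilon_2)R\sigma_*D=O(e^{-\gamma D})$ and $l=D^{-3}$. For a function $\vartheta(t)\in[0,2n_0J]$, use either of the following families.

- **(a)** Take $a_i=\bar a_i$ and $r=1-\vartheta(t)$. Set $\tilde y=y$.
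- **(b)** Take $r=1$, and $a_i=\bar a_i$ for $x>l$. For $x\le l$, take $a_1=a_2=a_4=0$ and $a_3=\vartheta(t+x/\mu)/l$. Set $\tilde y=\Pi*y$, where $\Pi=(hl)^{-1}\mathbf 1_{[0,hl]}$.

For large $L$ both families obey the bounds, and $V_\theta(t)\le\operatorname{Var}_{[0,t+1]}\vartheta$.

Suppose that a controller achieves $\|z\|_2=O(e^{\beta t})$ for every smooth $\vartheta$ giving drift rate at most $R\sigma_*$. By (5), for each such path the function
$$Y(t)=\int_0^\infty e^{-\gamma s}\tilde y(t+s)ds$$
is continuous and $O(e^{\beta t})$. It satisfies $Y'=\gamma Y-\tilde y$. Call $T\ge1$ *good* for the path if $\vartheta$ is constant on $[T,\infty)$, $Y(T)\ne0$, and
$$e^{-\beta t}|Y(t)|\le2e^{-\beta T}|Y(T)|\qquad(t\ge T).$$

**B. One amplification step.** Let $T$ be good. Consider two continuations, in which $\vartheta$ changes at $T$ by $\delta^+$ or $\delta^-$ and then stays at the new value $\vartheta^\pm\in[0,2n_0J]$. Assume $\delta^+-\delta^-=2J$ and $|\delta^\pm|\le2J$.

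The controller cannot react before time $T-l/\mu$. Its reaction therefore cannot affect the inlet before $T+D_1$, where $D_1=D-l/\mu$. We first compute the traces up to that time for an instantaneous change.

Set $\phi(s)=e^{-\gamma s}\tilde y(T+s)$ for the unchanged path. Subtracting solutions gives
$$e^{-\gamma s}(\tilde y^\pm-\tilde y)(T+s)=\delta^\pm(\mathfrak m_\pm*\phi)(s)\quad(0\le s\le D_1),\qquad\mathfrak m_\pm=g_0*\sum_{j\ge0}g_\pm^{*j}.\tag{25}$$
To check this, let $v$ be the difference of the inlet traces, with time shifted by $T$.

- In (a), $v=\bar H*((1-\vartheta^\pm)v-\delta^\pm y)$. So $g_0=-f$ and $g_\pm=(1-\vartheta^\pm)f$.
- In (b), $u(x,t)=y(t-x/\lambda)$ for $x\le l$, and hence $v=\bar H(\cdot-hl)*v+\vartheta^\pm\Pi*v+\delta^\pm\tilde y$. So $g_0=e^{-\gamma s}\Pi$ and $g_\pm=e^{-\gamma hl}f(\cdot-hl)+\vartheta^\pm g_0$.

In both cases $\|g_\pm-f\|_1=O(D^{-3})$. By (11), the measure $\sum_{j\ge0}f^{*j}$ has mass $O(D)$ on $[0,D]$. The resolvent identity then shows that $\mathfrak m_\pm$ differs from $\bar{\mathfrak m}=g_0+g_0*\bar\psi$ by $O(1/D)$ in $L^1(0,D)$. On $[D/2,D]$ we have $\bar{\mathfrak m}=\iota\kappa+o(1)$, with $\iota=-1$ in (a) and $\iota=1$ in (b).

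Because $T$ is good, the primitive of $\phi$ satisfies
$$\Phi(s)=Y(T)-e^{-\gamma s}Y(T+s)=Y(T)\big(1+O(e^{-\gamma s})\big)\qquad(0\le s\le D).\tag{26}$$
Fix $\tau>0$ and put $D_2=D_1-\tau/\gamma$. Then
$$\int_{D_2}^{D_1}\mathfrak m_\pm*\phi=(\mathfrak m_\pm*\Phi)(D_1)-(\mathfrak m_\pm*\Phi)(D_2)=Y(T)\Big(\frac{\iota\kappa\tau}{\gamma}+o(1)\Big).$$
Indeed, replacing $\mathfrak m_\pm$ by $\bar{\mathfrak m}$ costs $o(1)|Y(T)|$. The constant part of $\Phi$ gives the main term. The decaying part contributes the same amount at both endpoints, up to $o(1)|Y(T)|$.

Now replace each jump by a smooth monotone transition starting at $T$. The traces up to $T+D_1$ are independent of the controller's reaction, and they converge in $L^1$ as the transitions become shorter. So for short enough transitions, (25) still gives
$$\Big|\int_{D_2}^{D_1}e^{-\gamma s}(\tilde y^+-\tilde y^-)(T+s)\,ds\Big|=2J|Y(T)|\Big(\frac{\kappa\tau}{\gamma}+o(1)\Big).$$
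The integral on the left equals
$$e^{-\gamma D_1}\big[e^\tau(Y^+-Y^-)(T+D_2)-(Y^+-Y^-)(T+D_1)\big].$$
Whatever the controller does afterwards, it follows that
$$\max_{\pm,\ i=1,2}|Y^\pm(T+D_i)|\ge(1-o(1))\,\frac{\tau}{1+e^\tau}\,\frac{J\kappa e^{\gamma D}}{\gamma}\,|Y(T)|.\tag{27}$$
The error term is independent of $T$ and of the controller. Take $\tau=\ln K_*$, so that $\tau/(1+e^\tau)=1/K_*$. The right side becomes $(1-o(1))(1-\epsilon_2)R\,|Y(T)|$.

Since $e^{-\beta D_i}=(1+o(1))e^\varepsilon/R$, (24) gives a constant $\varrho>1$ with the following property for large $L$. For one of the two continuations, $e^{-\beta t}|Y^\pm(t)|$ reaches $\varrho\,e^{-\beta T}|Y(T)|$ on $[T+D_2,\infty)$. Choose a time in that interval where it reaches this value and is also at least half its supremum over the interval. That time is good for the continuation.

**C. Iteration within the drift budget.** Start from $\vartheta\equiv n_0J$. All coefficients are nonnegative, so $y\ge1$ on $(0,D)$. Hence $Y$ does not vanish identically on $[1,\infty)$, and a good time $T_0$ exists.

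At step $n$, change $\vartheta$ from $J(n_0+\xi_n)$ to $J(n_0+\xi_{n+1})$, where
$$\xi_0=0,\qquad\xi_{n+1}=(1-1/n_0)\xi_n+\eta_n,$$
and $\eta_n=\pm1$ is the sign selected in part B. Then $|\xi_n|\le n_0$, and the two options meet the requirements of part B.

We have $|\xi_{n+1}-\xi_n|=1-\eta_n\xi_n/n_0$ and $\xi_{n+1}^2\le\xi_n^2+2(1-1/n_0)\eta_n\xi_n+1$. Summing the second relation and inserting it in the first gives
$$\sum_{j<n}|\xi_{j+1}-\xi_j|\le n\Big(1+\frac1{2n_0-2}\Big).$$
The good times satisfy $T_{n+1}-T_n\ge D_2=D-O(1)$. By (24), the limiting path has drift rate at most $R\sigma_*$ for large $L$.

Let $Y_n$ belong to the path with only the first $n$ changes. Then $e^{-\beta T_n}|Y_n(T_n)|\to\infty$. By causality, this path and the limiting path give the same state at time $T_n-1$. Using (26) at $s=D/2$ and then (5),
$$|Y_n(T_n)|\le2|\Phi(D/2)|\le C_L\|z(\cdot,T_n-1)\|_2 .$$
This contradicts $\|z\|_2=O(e^{\beta t})$ for the limiting path.

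For the last assertion, repeat the argument in family (a) with jumps, $D_1=D$, and $\sigma_0$ in place of $\sigma_*$. Now $Y^\pm(T+D)=0$, so $1+e^\tau$ in (27) becomes $e^\tau$. The choice $\tau=1$ replaces $K_*$ by $e$. ∎

## 6 Applications

### 6.1 The ARZ traffic system

For (1) with $|c|\le\bar c$, we have $\bar a_1=\bar a_2=\bar a_4=0$ and $\bar a_3=|r_0|\bar c/\mu$. Assumption 2 holds, $d=1$, and $\kappa=\gamma$. After changing the sign of $u$ if necessary, family (b) lies in this class. Theorems 2 and 3 give the following.

**Corollary 1.** *In (1), let $r_0\ne0$ be fixed, and let $c(x,t)$ be any Borel function with $|c|\le\bar c$, where $\bar c>0$. As $L\to\infty$, the critical value of $\limsup_t t^{-1}\int_0^L\operatorname{Var}_{[0,t]}c(x,\cdot)\,dx$ is asymptotic to*
$$K_*\,\frac{\mu^2}{|r_0|L}\exp\Big(-\frac{\lambda|r_0|\bar c\,L}{\mu(\lambda+\mu)}\Big).$$
*This holds whether or not the controller is told the current $c$.*

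The road length that one speed limit can stabilize thus grows only logarithmically as the drift slows. No faster kernel solver or better learned policy can change this. The lower bound concerns the full class of bounded functions over which the estimate in [1] ranges. It says nothing about a controller designed only for the one-parameter family generated by a uniform relaxation time.

### 6.2 General coupled 2×2 systems

**Corollary 2.** *Assume only Assumption 1 and $\bar c_3>0$, and fix any $k\ge1$ in (3). There are constants $0<\gamma_-\le\gamma_+$ such that, for all large $L$,*
$$e^{-\gamma_+L}\le\sigma_{\rm ad}(L)\le\sigma_{\rm inf}(L)\le e^{-\gamma_-L}.$$

**Proof.** The class contains the one with $\bar c_1=\bar c_2=\bar c_4=0$. It is contained in one with $\bar r$ large enough for Assumption 2. Theorem 1 applies to both of these classes. Their variation measures agree with the given one up to factors independent of $L$. ∎

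## 7 Conclusion

For long inlet-dominated 2×2 hyperbolic systems, we have found the asymptotically exact drift rate at which causal boundary control fails. Backstepping reaches it once a single integrator is added. The obstruction is that the parameters can change while the control travels to the inlet. Not knowing their present values costs at most a factor of two, and nothing asymptotically for the traffic structure.

The results concern linear plants and noise-free state measurements, and the identifier uses derivatives along characteristics. The transient constant of the adaptive loop is not optimized, and the proof allows it to be doubly exponential in $L$. Theorem 2(iii) assumes a gain accuracy and does not construct an NO that achieves it. It remains open whether the factor two can be removed when $d=2$, and what the exact exponent is without inlet dominance.

## Appendix A. Proof of Lemma 1

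The true path is consistent. By Helly's selection theorem, the minimum in (4) is attained. For the same reason, it is lower semicontinuous in $(t,p)$ and in the data $(\mathsf x,\mathsf y)\in L^1_{\rm loc}$. This gives measurability in $(x,t)$. The function $W_t$ is concave and Lipschitz. Where it is differentiable, $-\nabla W_t(p)=\pi(t)$ for every minimizer $\pi$. Hence $\hat\pi(t)\in P$. Causality is clear from (4).

*Consistency.* If $t>0$ and $|p|_\infty<1$, a minimizer has $\pi(t)=\pi(t^-)$, because removing a final jump strictly lowers the cost. At a Lebesgue point $t$ of the data, every consistent path of bounded variation satisfies $\pi(t^-)\cdot\mathsf x(t)=\mathsf y(t)$. Averaging over $p$ gives $\hat\pi(t)\cdot\mathsf x(t)=\mathsf y(t)$ for a.e. $t$.

*Variation.* For $|p|_\infty\le1$, restricting a path to a shorter interval cannot increase its cost. So $W_t(p)$ is nondecreasing in $t$. Let $A_i^\pm(t)$ be its averages over the faces $p_i=\pm1$ of the cube. These are nondecreasing, and $\hat\pi_i=(A_i^--A_i^+)/2$.

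Let $|P|=\max_{\pi\in P}|\pi|_1$. We have $W_0\ge-|P|$ and $W_t(p)\le\operatorname{Var}_{[0,t]}\pi_0-p\cdot\pi_0(t)$. The last term averages to zero over two opposite faces. Therefore
$$\operatorname{Var}_{[0,t]}\hat\pi_i\le\tfrac12\sum_\pm\big(A_i^\pm(t)-A_i^\pm(0)\big)\le\operatorname{Var}_{[0,t]}\pi_0+|P| .$$
Sum over the at most $d$ components and over both equations, integrate in $x$, and add the boundary relation. This gives the bound on $V_{\hat\theta}$. ∎
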